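\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}

\begin{document}

\title{A Short Convergence Proof for Analog Federated Learning with FedSplit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the convergence theorem of Xia et al.\ for FedSplit with over-the-air computation (AirComp). The theorem is false as printed, and we give a short, self-contained proof of its corrected form. Two corrections are needed. First, the prefactor $1/(2L)$ must be $L/2$, as the original proof itself indicates. With this change alone, we recover the whole bound in the setting covered by that proof, where the devices update with the exact average of the local models. Second, when the devices update with the noisy aggregate, as the algorithm prescribes, the noise term acquires a factor of at most $\sqrt{\kappa}$, where $\kappa$ is the condition number. One argument handles both cases. It works directly from the definitions of smoothness and strong convexity and quotes no result on splitting methods, cocoercivity or sampling. Examples satisfying all the assumptions show that neither correction can be avoided.
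\end{abstract}

\section{Introduction}
In wireless federated learning (FL), AirComp lets many devices upload their models at once, because the multiple access channel adds their signals \cite{yang,sery}. The server then sees a noisy average over those devices whose channels are strong enough. Xia et al.\ \cite{xia} combined this scheme with the FedSplit algorithm of \cite{pw}. Their main result \cite[Theorem 2]{xia} asserts that the accelerated linear rate of FedSplit survives, up to an explicit error floor. Its proof imports the convergence theorem \cite[Theorem 3]{pw} and two sampling lemmas from \cite{li}.

The difficulty inside the imported theorem is that the reflected proximal map must be shown to contract. The authors in \cite{gb} found its sharp contraction factor through convex conjugates and cocoercivity. A recent derivation \cite[Appendix C]{mah} passes through a form of the Baillon--Haddad theorem. The mean Hessian theorem of \cite{lm} offers another route, but for once differentiable losses it rests on the inequality \cite[Theorem 2.1.12]{nes}. Contractions perturbed by noise have been treated in general in \cite{lm}, and for federated splitting methods in \cite{cbb,blj}.

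In this paper, we replace these ingredients by one linear change of variables and two expansions of a square. In the new variables, the contraction says that two vectors have a nonnegative inner product, and this follows by adding the inequalities that define smoothness and strong convexity. The rest is a single scalar recursion. This recursion also accounts for the aggregation error that returns to the devices, which the proof in \cite{xia} omits. We do not prove the inequality printed in \cite{xia}, since it is false. We prove its corrected form under the same three assumptions, and we show that the corrections are necessary.

\emph{Notations}: The Euclidean norm is $\|\cdot\|$, and empty sums are zero. A differentiable function $f$ is $\ell$-strongly convex and $L$-smooth if, for all $\bm p,\bm y\in\mathbb R^d$,
\begin{equation}\label{eq:def}
\tfrac{\ell}{2}\|\bm y\|^2\le f(\bm p+\bm y)-f(\bm p)-\nabla f(\bm p)^\top\bm y\le\tfrac{L}{2}\|\bm y\|^2 .
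\end{equation}

\section{System Model and Problem Formulation}
\subsection{Federated Optimization}
A server and $N$ devices seek the minimizer $\bt^*$ of $F=\sum_{n=1}^N f_n$, where device $n$ holds the loss $f_n:\mathbb R^d\to\mathbb R$. The strong convexity and smoothness constants of $f_n$ are $\ell_n$ and $L_n$. We write
\[
\ell_*=\min_n\ell_n,\quad L^*=\max_nL_n,\quad \kappa=\frac{L^*}{\ell_*},\quad L=\sum_nL_n .
\]

\subsection{FedSplit}
Device $n$ stores a local model $\bt_n^t$, with $\bt_n^0$ given. The exact average is $\bt^t=\frac1N\sum_n\bt_n^t$. Given a step size $s>0$ and a global model $\bm v^t$, every device computes
\begin{align*}
\bt_n^{t+1/2}&=\arg\min_{\bm q}\Big\{f_n(\bm q)+\tfrac1{2s}\|\bm q-2\bm v^t+\bt_n^t\|^2\Big\},\\
\bt_n^{t+1}&=\bt_n^t+2(\bt_n^{t+1/2}-\bm v^t).
\end{align*}
Setting the gradient to zero at $\bm q=\bt_n^{t+1/2}$ turns these steps into
\begin{equation}\label{eq:update}
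\begin{aligned}
\bm q+s\nabla f_n(\bm q)&=2\bm v^t-\bt_n^t,\\
\bm q-s\nabla f_n(\bm q)&=\bt_n^{t+1}.
\end{aligned}
\end{equation}
Noiseless FedSplit takes $\bm v^t=\bt^t$. It is at a fixed point exactly when $\bm q=\bt^t$ on every device. By \eqref{eq:update}, its unique fixed point is therefore
\begin{equation}\label{eq:fix}
\bt_n^*=\bt^*-s\nabla f_n(\bt^*).
\end{equation}
These vectors average to $\bt^*$, because $\nabla F(\bt^*)=\bm 0$.

\subsection{Communication Protocol}
In round $t\ge1$, a set $\mathcal B^t$ of devices transmits. The channel coefficient of each of them satisfies $|h_n^t|\ge\gamma$, for a threshold $\gamma>0$. Device $n\in\mathcal B^t$ sends $\sqrt{\alpha^t}\,\bt_n^t/h_n^t$, where the power limit $P_0$ determines
\begin{equation}\label{eq:alpha}
\frac1{\alpha^t}=\max_{n\in\mathcal B^t}\frac{\|\bt_n^t\|^2}{|h_n^t|^2P_0}.
\end{equation}
After rescaling the received sum, the server holds
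\begin{equation}\label{eq:recover}
\hat{\bt}^t=\frac1{|\mathcal B^t|}\Big(\sum_{n\in\mathcal B^t}\bt_n^t+\frac{\bm w^t}{\sqrt{\alpha^t}}\Big).
\end{equation}
The noise term is read as zero if \eqref{eq:alpha} vanishes. We index rounds as in the appendix of \cite{xia}, and we set $\hat{\bt}^0=\bt^0$.

The noise $\bm w^t\sim\mathcal N(\bm0,\nu\sigma_w^2\mathbf I)$ is independent of the past and of the current channels and selection. Since the losses are defined on $\mathbb R^d$, a receiver with the complex noise $\mathcal{CN}(\bm 0,\sigma_w^2\mathbf I)$ of \cite{xia} keeps the real part, which gives $\nu=1/2$. A real channel with the same noise power gives $\nu=1$. We allow both values.

\subsection{AirComp Based FedSplit Algorithm}
It remains to specify $\bm v^t$. Let $\bm e^t=\hat{\bt}^t-\bt^t$ and
\[
\bm v^t=\bt^t+\lambda\bm e^t,\qquad\lambda\in\{0,1\}.
\]
Both choices occur in \cite{xia}.
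\begin{enumerate}
\item \emph{Exact feedback} ($\lambda=0$): the devices use $\bt^t$. This is how equations (2)--(3) of \cite{xia} are written. It is also the case covered by the proof there, which applies the noiseless FedSplit rate to $\bt^t$.
\item \emph{Noisy feedback} ($\lambda=1$): the devices use $\hat{\bt}^t$. This is Algorithm 1 of \cite{xia}, and it is the version that the server can implement.
\end{enumerate}

\section{Convergence Analysis}
Our strategy is to follow one quantity, the mean squared distance from the local models to \eqref{eq:fix}. In each round, the broadcast increases it by exactly $4\lambda\E\|\bm e^t\|^2$, and the local update then contracts it.

\subsection{Preliminaries}
We use the three assumptions of \cite{xia}.

\begin{ass}
Each $f_n$ satisfies \eqref{eq:def} with constants $0<\ell_n\le L_n$.
\end{ass}

\begin{ass}
There is a constant $G>0$ such that $\|\bt_n^t\|\le G$ for all $n$ and $t$.
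\end{ass}

\begin{ass}
Given the past, $\mathcal B^t$ is a uniformly random $B$-element subset of $\{1,\dots,N\}$.
\end{ass}

Here the past includes the models $\bt_n^t$ that are about to be sent. This conditioning is implicit in \cite{xia}. As in that paper, the bounds involve
\begin{gather*}
\delta_0=\frac1N\sum_n\|\bt_n^0-\bt_n^*\|^2,\qquad
\rho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\\
V=\frac{G^2}{B^2}\Big(B+\frac{d\sigma_w^2}{\gamma^2P_0}\Big).
\end{gather*}

\subsection{Main Results}
\begin{thm}\label{thm:main}
Let Assumptions 1--3 hold and let $s=1/\sqrt{\ell_*L^*}$. Then, for every $t\ge0$,
\begin{equation}\label{eq:main}
\E[F(\hat{\bt}^t)]-F(\bt^*)\le\frac L2\big(\delta_0\rho^t+C_tV\big),
\end{equation}
where $C_t=1+4\lambda\sum_{j=1}^{t-1}\rho^j$. Thus $C_t=1$ under exact feedback, while under noisy feedback
\[
\sup_tC_t=1+\frac{4\rho}{1-\rho}=\sqrt\kappa-1+\frac1{\sqrt\kappa}\le\sqrt\kappa .
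\]
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The next result plays no part in the proof of Theorem \ref{thm:main}. It shows that $C_t$ is optimal when $\nu=1$, and within a factor of two of optimal when $\nu=1/2$.

\begin{thm}\label{thm:sharp}
Fix $\kappa>1$ and $\lambda\in\{0,1\}$. There are instances indexed by $m=1,2,\dots$, with condition number $\kappa$ and $\delta_0=0$, that satisfy the hypotheses of Theorem \ref{thm:main} and, for every $t\ge1$,
\[
\liminf_{m\to\infty}\frac{\E[F(\hat{\bt}^t)]-F(\bt^*)}{LV/2}\ge\nu C_t .
\]
\end{thm}
\begin{proof}
See Section \ref{sec:ill} and Appendix \ref{app:sharp}.
\end{proof}

\emph{Remark 1}: The bound printed in \cite[Theorem 2]{xia} is
\begin{equation}\label{eq:printed}
\E[F(\hat{\bt}^t)]-F(\bt^*)\le\frac1{2L}\big(\delta_0\rho^t+V\big).
\end{equation}
Its prefactor is evidently a misprint, since the proof starts from $L/2$ in \cite[(18)]{xia}. Section \ref{sec:well} refutes it. For $\lambda=0$, \eqref{eq:main} is exactly \eqref{eq:printed} with this misprint repaired, and it implies \eqref{eq:printed} itself when $L\le1$. For $\lambda=1$, the repair is not enough. By Theorem \ref{thm:sharp}, the repaired bound fails already at $t=2$ for every $\kappa>9$, because then $\nu C_2\ge(1+4\rho)/2>1$. Letting $t$ grow shows that no coefficient of $LV$ independent of $\kappa$ is possible.

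\emph{Remark 2}: The conclusion of \cite{xia} about speed holds under both kinds of feedback. Since $\rho\le e^{-4/\sqrt\kappa}$, the transient term in \eqref{eq:main} is at most $\epsilon$ once $t\ge\frac{\sqrt\kappa}{4}\log\frac{L\delta_0}{2\epsilon}$. Noisy feedback changes only the error floor. A similar amplification of noise is known for accelerated gradient methods \cite{mrj}.

\emph{Remark 3}: Assumption 2 is restrictive when Gaussian noise is fed back. The proof of Theorem \ref{thm:main} needs only the weaker condition $\E[\max_n\|\bt_n^t\|^2]\le G^2$ for all $t$.

\emph{Remark 4}: The contraction factor in Step 1 of the proof is that of \cite[Theorem 1]{gb}, and the inequality $\bm a^\top\bm b\ge0$ there is \cite[Theorem 2.1.12]{nes} in other coordinates. Comparing the upper and lower quadratic models at an auxiliary point is a standard device; see \cite[Appendix A]{dst}. The simplification lies in the coordinates, which supply the auxiliary points and the contraction factor at once. Step 2 is the classical variance computation for sampling without replacement, together with the noise estimate of \cite{xia}. Step 3 follows the usual mean-square argument for noisy contractions, as in \cite{lm}.

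\section{Examples}
Both examples have $d=1$, $B=N$ and $|h_n^t|=\gamma=P_0=1$, so Assumption 3 holds. All devices share one loss $f$ with minimizer $1$ and start at $\theta_n^0=1$, so $\delta_0=0$.

\subsection{Well-conditioned Setting}\label{sec:well}
Take $N=1$, $\sigma_w=1$ and $f(\theta)=\frac32(\theta-1)^2$, so that $L=3$ and $s=1/3$. Since $q-sf'(q)=1$ for every $q$, \eqref{eq:update} gives $\theta_1^t=1$ for all $t$ under either kind of feedback. Hence Assumption 2 holds with $G=1$, and $V=2$. For $t\ge1$ we have $\hat\theta^t=1+w^t$. The left side of \eqref{eq:printed} is then $3\nu/2\ge3/4$, while its right side is $1/3$.

\subsection{Ill-conditioned Setting}\label{sec:ill}
Let $k=\sqrt\kappa>1$. Let $\psi$ be the continuous odd function with slope $k-1$ on $[0,1]$, slope $1/k-1$ on $[1,2]$, and slope $0$ on $[2,\infty)$. Then $|\psi|\le k-1$. For an integer $m\ge1$, take
\[
N=m^5,\qquad\sigma_w=m^3,\qquad f'(1+x)=x+\frac{\psi(mx)}m .
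\]
The slopes of $f'$ are $k$, $1/k$ and $1$. So Assumption 1 holds with best constants $\ell_n=1/k$ and $L_n=k$, and $s=1$. By \eqref{eq:update}, every updated local model has the form
\[
(1+x)-f'(1+x)=1-\psi(mx)/m .
\]
Assumption 2 therefore holds with $G=1+(k-1)/m$ for every realization of the noise. These are the instances in Theorem \ref{thm:sharp}.

\section{Conclusion}
We proved the convergence of AirComp based FedSplit directly from the quadratic bounds on the local losses. Under exact feedback, the result is the bound of Xia et al.\ with its prefactor corrected. Under noisy feedback, the linear rate is the same, and the error floor in the bound must grow by a factor of order $\sqrt\kappa$.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $k=\sqrt\kappa$ and $\bm u_n^t=\bt_n^t-\bt_n^*$. The average of the $\bm u_n^t$ over $n$ is $\bar{\bm u}^t=\bt^t-\bt^*$.

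\emph{Step 1: the local update.} Fix $n$ and $t$. The function $\varphi=sf_n$ is $(1/k)$-strongly convex and $k$-smooth. Put $\bm p=\bt^*$, $\bm q=\bt_n^{t+1/2}$, $\bm x=\bm q-\bm p$ and $\bm g=\nabla\varphi(\bm q)-\nabla\varphi(\bm p)$. For $k>1$, define $\bm a$ and $\bm b$ by the invertible system
\[
\bm x=\bm a+k\bm b,\qquad\bm g=k\bm a+\bm b .
\]
Apply \eqref{eq:def} at the point $\bm q-k\bm b=\bm p+\bm a$, and then at the point $\bm p+k\bm b=\bm q-\bm a$:
\begin{align*}
&\varphi(\bm q)-k\nabla\varphi(\bm q)^\top\bm b+\tfrac k2\|\bm b\|^2\\
&\qquad\le\varphi(\bm p)+\nabla\varphi(\bm p)^\top\bm a+\tfrac k2\|\bm a\|^2,\\
&\varphi(\bm p)+k\nabla\varphi(\bm p)^\top\bm b+\tfrac k2\|\bm b\|^2\\
&\qquad\le\varphi(\bm q)-\nabla\varphi(\bm q)^\top\bm a+\tfrac k2\|\bm a\|^2.
\end{align*}
Their sum is $k\bm b^\top(\bm b-\bm g)\le\bm a^\top(k\bm a-\bm g)$, that is, $-k^2\bm a^\top\bm b\le-\bm a^\top\bm b$. Hence $\bm a^\top\bm b\ge0$, and
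\[
\frac{\|\bm x-\bm g\|}{k-1}=\|\bm b-\bm a\|\le\|\bm b+\bm a\|=\frac{\|\bm x+\bm g\|}{k+1}.
\]
Thus $\|\bm x-\bm g\|^2\le\rho\|\bm x+\bm g\|^2$. If $\kappa=1$, the argument applies to $\varphi$ with every $k>1$, and we let $k\downarrow1$. By \eqref{eq:update} and \eqref{eq:fix}, this inequality reads
\begin{equation}\label{eq:contract}
\|\bm u_n^{t+1}\|^2\le\rho\,\|2(\bar{\bm u}^t+\lambda\bm e^t)-\bm u_n^t\|^2 .
\end{equation}

\emph{Step 2: the aggregation error.} Let $t\ge1$, and let $\E_t$ denote expectation given the past. The vectors $\bm z_n=\bt_n^t-\bt^t$ sum to zero, and \eqref{eq:recover} gives
\[
B\bm e^t=\sum_{n\in\mathcal B^t}\bm z_n+\frac{\bm w^t}{\sqrt{\alpha^t}} .
\]
Each device is selected with probability $B/N$, so $\E_t\bm e^t=\bm0$. Each pair of distinct devices is selected with a common probability $\pi\ge0$ (put $\pi=0$ if $N=1$). Therefore
\begin{align*}
\E_t\Big\|\sum_{n\in\mathcal B^t}\bm z_n\Big\|^2
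&=\pi\Big\|\sum_n\bm z_n\Big\|^2+\Big(\frac BN-\pi\Big)\sum_n\|\bm z_n\|^2\\
&\le\frac BN\sum_n\|\bt_n^t\|^2\le BG^2,
\end{align*}
where we used $\sum_n\|\bm z_n\|^2=\sum_n\|\bt_n^t\|^2-N\|\bt^t\|^2$. The noise is centered and independent of the selection and of $\alpha^t$. Also $1/\alpha^t\le G^2/(\gamma^2P_0)$ by \eqref{eq:alpha}. Hence
\begin{equation}\label{eq:error}
\E[(\bar{\bm u}^t)^\top\bm e^t]=0,\qquad\E\|\bm e^t\|^2\le V .
\end{equation}
This also holds for $t=0$, since $\bm e^0=\bm0$.

\emph{Step 3: the recursion.} Let $D_t=\frac1N\sum_n\E\|\bm u_n^t\|^2$. Expand the square in \eqref{eq:contract}, average over $n$, and use \eqref{eq:error} and $\lambda^2=\lambda$:
\begin{align*}
D_{t+1}&\le\rho\big(D_t+4\lambda\,\E[(\bar{\bm u}^t+\lambda\bm e^t)^\top\bm e^t]\big)\\
&=\rho\big(D_t+4\lambda\,\E\|\bm e^t\|^2\big).
\end{align*}
Since $D_0=\delta_0$ and $\bm e^0=\bm0$, induction gives $D_t\le\delta_0\rho^t+(C_t-1)V$. Finally, $F$ is $L$-smooth, $\nabla F(\bt^*)=\bm0$ and $\E\|\bar{\bm u}^t\|^2\le D_t$. With \eqref{eq:error}, these facts give
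\[
\E[F(\hat{\bt}^t)]-F(\bt^*)\le\tfrac L2\E\|\bar{\bm u}^t+\bm e^t\|^2\le\tfrac L2(D_t+V),
\]
which proves \eqref{eq:main}.\hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Take the instances of Section \ref{sec:ill}. Write $w^j=m^3\xi_j$, with the same independent variables $\xi_j\sim\mathcal N(0,\nu)$ for all $m$. In round $j$, all local models equal $\theta^j$. We have $\theta^1=1$, and \eqref{eq:alpha}--\eqref{eq:recover} give $e^j=|\theta^j|\xi_j/m^2$ for $j\ge1$.

For $|x|\le1/m$ we have $f'(1+x)=kx$. Hence \eqref{eq:update} gives
\begin{equation}\label{eq:linear}
\theta^{j+1}-1=-\sqrt\rho\,(\theta^j-1+2\lambda e^j)
\end{equation}
whenever the term in parentheses has modulus at most $(k+1)/m$. Fix $t$ and a realization of $\xi_1,\dots,\xi_t$. By induction on $j\le t$, that term is $O(m^{-2})$, so \eqref{eq:linear} applies for all large $m$. It follows that
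\[
m^2(\hat\theta^t-1)\to Z:=\xi_t+2\lambda\sum_{j=1}^{t-1}(-\sqrt\rho)^j\xi_{t-j}.
\]
In particular $|\hat\theta^t-1|\le1/m$ for large $m$, and then $F(\hat\theta^t)-F(1)=\frac L2(\hat\theta^t-1)^2$. Moreover $m^4V=G^2(1+1/m)\to1$. Thus, for every realization,
\[
0\le\frac{F(\hat\theta^t)-F(1)}{LV/2}\to Z^2 .
\]
Since $\E Z^2=\nu C_t$, Fatou's lemma completes the proof.\hfill$\square$

\end{document}
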